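Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# ON A ONE-STEP GRADIENT METHOD FOR UNBOUNDED OPERATORS THAT CONVERGES UNDER THE STIELTJES–CARLEMAN CONDITION

**Abstract.** Let $A$ be self-adjoint, positive definite and possibly unbounded, and let the initial residual $x_0$ lie in the domain of every power of $A$ and not be an eigenvector. We construct a deterministic gradient method for $Ay=b$ that uses neither momentum nor prior spectral information. In exact arithmetic it converges if and only if $\sum\|A^rx_0\|^{-1/(2r)}=\infty$, and it then also finds the lowest point of the spectrum present in $x_0$. Its asymptotic rate, including the constant in the exponent, is the best that any Krylov method can guarantee from that point and the numbers $\|A^rx_0\|$.

**1.** We study the equation

$$Ay=b \tag{1}$$

in a real Hilbert space. The operator $A$ is self-adjoint and positive definite but need not be bounded. Write $E_\lambda$ for its spectral function and $y^*$ for the solution. We assume throughout that $y_0\in D(A)$ and that $x_0=Ay_0-b\ne0$ belongs to every $D(A^r)$ and is not an eigenvector. Put

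$$d\nu_0=d\|E_\lambda x_0\|^2,\qquad m=\min\operatorname{supp}\nu_0>0,\qquad M_r=\|A^rx_0\|.$$

A *one-step process* has the form

$$y_{k+1}=y_k-\beta_k^{-1}x_k,\qquad x_k=Ay_k-b. \tag{2}$$

Thus $x_k=P_k(A)x_0$, where $P_k(\lambda)=\prod_{l<k}(1-\lambda/\beta_l)$. A general Krylov method may use any polynomial of degree at most $k$ equal to $1$ at the origin.

For bounded $A$, Bessmertnykh $(^1)$ gave two processes (2) that need no spectral bounds and find $y^*$ and $m$ together. Unbounded operators are usually handled by passing to a metric in which they become bounded $(^{2,3})$, at the price of an auxiliary equation at each step. Without that device, Caruso and Michelangeli $(^4)$ proved convergence of conjugate gradients for quasi-analytic data, $\sum M_r^{-1/r}=\infty$. The moment problem $(^{5,6})$ supplies a much weaker condition under which minimization over the whole Krylov space succeeds:

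$$\sum_{r\ge1}M_r^{-1/(2r)}=\infty. \tag{3}$$

It admits $M_r\le C^{r+1}(2r)!$, the growth that arises for second-order elliptic operators with analytic coefficients and data on a closed analytic manifold.

We show that a one-step process built on the quantities computed in $(^1)$ converges exactly under (3) and finds $m$ (Theorem 1). It attains the optimal Krylov exponent for every growth of $M_r$ satisfying (3), without knowing that growth (Theorems 2 and 3). The optimality refers to the class of problems with given $m$ and bounds $M_r$; item 8 shows why a class is needed. The results are asymptotic, and the parameters are chosen for ease of proof.

For bounded operators, Chebyshev steps go back to Young $(^7)$ and their stable ordering to Lebedev and Finogenov $(^8)$. The closest work is that of Pronzato, Zhigljavsky and Bukina $(^{9,10})$, who distribute the $\beta_k$ by the arcsine law between running estimates of the spectral bounds; see also $(^{11})$. We borrow this idea. Superposing arcsine laws over expanding intervals is suggested by the Buyarov–Rakhmanov formula $(^{12})$. The digit reversal below is van der Corput's, and Lemma 2 is an estimate of Koksma's type $(^{13})$.

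The new difficulty is that the interval never stops expanding. Near the limit of (3) it becomes outdated before a single Chebyshev cycle on it can be finished, and every long step amplifies spectral components that have not yet been detected.

**2.** As in $(^1)$, put

$$\mu_k=\frac{(Ax_k,x_k)}{(x_k,x_k)},\qquad \Delta_k=Ax_k-\mu_kx_k,\qquad \gamma_k=\frac{(A\Delta_k,\Delta_k)}{(\Delta_k,\Delta_k)},\qquad m_k=\min_{j\le k}\mu_j. \tag{4}$$

If $\tau=\sum2^j$ is a finite sum of distinct powers of two, with exponents of either sign, let $u(\tau)=\sum2^{-j-1}$; also $u(0)=0$. Call the points $(\tau,u(\tau))$ *nodes*. Each cell

$$[p2^j,(p+1)2^j)\times[p'2^{-j},(p'+1)2^{-j}),\qquad p,p'=0,1,\dots,$$

has area $1$ and contains exactly one node, since its two sides prescribe complementary sets of digits. In particular, after any $\tau$ there is a first node with $u<h$, at distance at most $4/h$.

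The steps are grouped into *cycles* $n=3,4,\dots$. Cycle $n$ begins at the index $k_n$, with $k_3=0$, and uses the numbers

$$\xi=m_{k_n},\quad \varepsilon=1/\ln n,\quad q=1+\varepsilon,\quad T_0=n,\quad T_i=n^{3/4}q^{-i/8}\ \ (i\ge1).$$

A cycle consists of interleaved *series* $i=0,1,\dots$. Series $i$ carries two numbers $\tau_i,w_i$, both zero when the cycle begins, and is *complete* once $w_i\ge T_i$. Step $k$ is made as follows.

(a) If $\|\Delta_k\|\le n^{-2}\xi\|x_k\|$, call the step *exceptional* and put $\theta_k=\mu_k$. Otherwise let $\theta_k$ be the larger root of
$$(\theta-\mu_k)(\theta-\gamma_k)=\|\Delta_k\|^2/\|x_k\|^2,$$
which is the maximum of the Rayleigh quotient on $\operatorname{span}\{x_k,Ax_k\}$. Put $\Gamma_k=\max_{j\le k}\theta_j$.

(b) Let $I_k$ be the least integer $I\ge1$ with $\xi(1+\varepsilon q^{I-1})\ge\Gamma_k$, and put $\ell_k=q^{I_k}$. Assign the step to the incomplete series with the largest number $i\le I_k$.

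(c) Advance $\tau_i$ to the next node with $u<\sqrt{\ell_k}$, add $\ell_k^{-1/2}$ to $w_i$, and apply (2) with

$$\beta_k=\xi(1+\varepsilon s_k),\qquad s_k=q^i+\ell_k\sin^2\frac{\pi u(\tau_i)}{2\sqrt{\ell_k}}. \tag{5}$$

The cycle ends as soon as series $0$ is complete. It may fail to end, in which case it contains all remaining steps. Series $0$ provides the convergence, while the others damp each newly detected part of the spectrum before long steps resume. If $x_k,Ax_k,A^2x_k$ are stored, a step costs one application of $A$.

**Theorem 1.** *The approximations (2), (4), (5) converge to $y^*$ if and only if (3) holds. In that case $\|Ay_k-b\|\to0$ and $m_k\to m$.*

The proof is given in item 6, after four lemmas.

**3.** In items 3 and 4 a cycle, finite or infinite, is fixed, and $C$ denotes absolute constants. The numbers $\ell_k$ do not decrease within the cycle. A step of series $i$ has $\ell_k^{-1/2}\le q^{-i/2}\le T_i$, so that always

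$$w_i\le2T_i,\qquad \tau_i\le4w_i\le 8T_i. \tag{6}$$

The arcsine distribution $\omega$ on $[a,d]$ satisfies

$$\int\ln|s-t|\,d\omega(s)=\begin{cases}\ln\frac{d-a}4,&t\in[a,d],\\[2pt] 2\ln\frac{\sqrt{|a-t|}+\sqrt{|d-t|}}2,&t\in\mathbb R\setminus[a,d].\end{cases} \tag{7}$$

For a step $k$ of series $i$, let $\omega_k$ be this distribution on $[q^i,q^i+\ell_k]$. Let $J$ be a finite set of steps that are consecutive within series $i$, and put $\ell=\max_J\ell_k$.

**Lemma 1.** *The function $D(s)=\#\{k\in J:s_k\le s\}-\sum_J\omega_k(-\infty,s]$ vanishes outside $[q^i,2\ell]$, and $|D(s)|\le C(T_i\sqrt s)^{1/2}$ on that interval.*

*Proof.* The first assertion is clear. Take a region lying over a subinterval of $[0,8T_i]$ and under a unimodal graph of height at most $h$, where $T_ih\ge1$. Use cells of width comparable to $\sqrt{T_i/h}$. The region meets $O(\sqrt{T_ih})$ rows and columns. Its boundary consists of boundedly many monotone arcs and so meets $O(\sqrt{T_ih})$ cells. Hence the number of nodes in the region differs from its area by $O(\sqrt{T_ih})$.

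On the interval traversed by $\tau_i$ at step $k\in J$, open on the left and closed on the right, put $l(\tau)=\ell_k$. The nodes used in $J$ are exactly those with $u<\sqrt{l(\tau)}$. Let $F(v)=\frac2\pi\arcsin\sqrt{\min(v,1)}$ and $s'=s-q^i>0$. The function $l\mapsto\sqrt l\,F(s'/l)$ first increases, then decreases, and never exceeds $\sqrt s$. Therefore

$$\#\{k\in J:s_k\le s\}=\int\sqrt l\,F(s'/l)\,d\tau+O\big((T_i\sqrt s)^{1/2}\big),$$

$$\#\{k\in J:\ell_k\le v\}=\int_{l\le v}\sqrt l\,d\tau+O\big((T_i\sqrt v)^{1/2}\big).$$

In the second relation both main terms vanish for $v<q^i$. Integrate it against the probability measure in $v$ whose tail is $F(s'/v)\le\sqrt{s'/v}$. The mean of $v^{1/4}$ is at most $2s^{1/4}$. So $\sum_JF(s'/\ell_k)=\sum_J\omega_k(-\infty,s]$ also equals the right side of the first relation. The lemma is proved.

Put $N_i=T_iq^{i/2}$, so that $N_0=n$ and $N_i=(nq^{i/2})^{3/4}$ for $i\ge1$. Apply Lemma 1 with $s=2q^i$, using $F(v)\ge\frac2\pi\sqrt v$ on $[0,1]$. For large $n$, every complete series satisfies

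$$\#\{k:s_k\le2q^i\}\ge N_i/2,\qquad \sum 1/s_k\ge N_i/(4q^i). \tag{8}$$

Define $G(v)=2\ln(\sqrt v+\sqrt{v-1})$ for $v\ge1$, and $G(v)=0$ for $0\le v\le1$.

**Lemma 2.** *For $t\ge1$ and $0\le\lambda\le\xi$,*

$$\sum_J\ln|1-t/s_k|\le\sum_JG(t/\ell_k)+C\big(n\sqrt{\min(t,\ell)}\big)^{3/5}, \tag{9}$$

$$\Big|\sum_J\Big[\ln\Big(1-\frac\lambda{\beta_k}\Big)-\int\ln\Big(1-\frac{\lambda}{\xi(1+\varepsilon s)}\Big)d\omega_k(s)\Big]\Big|\le C\varepsilon^{-1}\sqrt n\,q^{-3i/4}. \tag{10}$$

*Proof.* For a Lipschitz function $f$, the sums $\sum f(s_k)$ and $\sum\int f\,d\omega_k$ differ by at most $\int|f'||D|\,ds$. In (10) we have $|f'|\le1/(\varepsilon s^2)$, and the claim follows from Lemma 1.

For (9) take $f(s)=\ln\max(|s-t|,n^{-2})-\ln s$ and $Y=n\sqrt{\min(t,\ell)}$. On $[1,2\min(t,\ell)]$ we have $|D|\le C\sqrt Y$, and the variation of $f$ is at most $C\ln Y$. On $[2t,2\ell]$ we have $|f'|\le2t/s^2$. Hence
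$$\int|f'||D|\,ds\le C\sqrt Y\ln Y\le CY^{3/5}.$$
An interval of length $h$ has $\omega_k$-measure at most $C\sqrt{h/\ell_k}$. So removing the truncation in $f$ changes $\sum\int f\,d\omega_k$ by at most $Cn^{-1}\sum\ell_k^{-1/2}\le C$.

It remains to check that $\int\ln|1-t/s|\,d\omega_k\le G(t/\ell_k)$. For $t\le q^i+\ell_k$ the integral is nonpositive by (7). For larger $t$, translating $\omega_k$ to $[0,\ell_k]$ increases the integral to $G(t/\ell_k)$. The lemma is proved.

The same translation gives $\int\ln(1+\frac1{\varepsilon s})\,d\omega_k\le2(\varepsilon\ell_k)^{-1/2}$. Summing (10) over the series, we obtain, for any initial part of the cycle,

$$-\sum\ln(1-\xi/\beta_k)\le2\sum(\varepsilon\ell_k)^{-1/2}+C\varepsilon^{-2}\sqrt n. \tag{11}$$

**4.** Following $(^1)$, we regard the residuals, up to normalization, as iterates for an eigenvalue problem. Put

$$\varphi_k(\lambda)=\prod_{k_n\le l<k}(1-\lambda/\beta_l),\qquad z_k=\frac{x_k}{\varphi_k(\xi)},\qquad B=\frac{A-\xi}{\varepsilon\xi}\ge-\frac1\varepsilon.$$

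Then $z_{k+1}=(1-B/s_k)z_k$. Let $\Pi$ denote the spectral projections of $B$, and write $z^-=\Pi(-\infty,0]z$ and $z^+=z-z^-$. The numbers $R_k=\|z_{k_n}\|+\|z_k^-\|$ do not decrease.

**Lemma 3.** *Let $n$ exceed an absolute constant. Then $\|z_K\|\le n^2R_K$ for every index $K$ of the cycle, including $k_{n+1}$ if the cycle ends. If step $K$ belongs to series $0$, then also $\|B\Pi(1,\ell_K]z_K\|\le e^{-\sqrt n}R_K$.*

*Proof.* Call a step *top* if it belongs to series $I_k$. We first derive two inequalities from rule (a). At every step, for $-1/\varepsilon\le c\le0$,

$$\|(B-c)\Pi(\ell_k,\infty)z_k\|\le\frac2\varepsilon\|(B-c)\Pi(-\infty,\ell_k]z_k\|+n^{-3/2}\|z_k\|. \tag{12}$$

At a top step,

$$\|z_{k+1}^+\|\le\|z_k^+\|+\big(2\varepsilon^{-2}\|z_k^-\|+n^{-3/2}\|z_k\|\big)/s_k. \tag{13}$$

Let $\nu$ be the spectral measure of $z_k$ for $B$, and put $\ell'=\ell_k/q\ge1$. If the step is not exceptional, then $\int(t-c)^2(t-\ell')\,d\nu\le0$. We have $t-\ell'\ge\varepsilon\ell'$ for $t>\ell_k$, and $\ell'-t\le\ell'+1/\varepsilon$ everywhere. This gives (12). At a top step $s_k\ge\ell_k$, so for $t>0$

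$$(1-t/s_k)^2-1\le t(t-\ell')/s_k^2\le t^2(t-\ell')/(\ell's_k^2).$$

Consequently
$$\|z_{k+1}^+\|^2-\|z_k^+\|^2\le\frac1{\ell's_k^2}\int_{t\le0}t^2(\ell'-t)\,d\nu\le\frac{2\|z_k^-\|^2}{\varepsilon^{3}s_k^{2}},$$
which gives (13).

If the step is exceptional, the Rayleigh quotient $\bar t\le\ell'$ of $z_k$ for $B$ satisfies $\|(B-\bar t)z_k\|\le\varepsilon^{-1}n^{-2}\|z_k\|$. For $t>\ell_k$ we have $|t-c|\le4\varepsilon^{-2}(t-\bar t)$. So the left side of (12) is at most $n^{-3/2}\|z_k\|$. Now (13) follows because, at a top step, $|1-t/s_k|\le1+\mathbf 1_{\{t>\ell_k\}}t/s_k$ for $t>0$.

Fix $K$, and put $R=R_K$ and $Z=\max_{k_n\le k\le K}\|z_k\|$. Let $e_h$ be the first index of the cycle with $I_k\ge h$. Consider a step $k\le K$ of a series $i<I_k$. Every series $h$ with $i<h\le I_k$ has been carried out in full between $e_h$ and $k$.

For such an $h$ and $t\in(q^{h-1},q^h]$, we estimate $\prod_{e_h\le l<k}|1-t/s_l|$.

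- The series above $h$ contribute at most $1$.
- Series $h$ contributes at most $e^{-N_h/8}$, by (8).
- Each of the $h$ lower series contributes at most $\exp(CN_h^{4/5})$, by (9), since $\ell_l\ge t$.

As $h\le C\ln^2N_h$, the product is at most $e^{-N_h/9}$. Thus

$$\|B\Pi(q^i,\ell_k]z_k\|\le Z\sum_{h\ge1}q^he^{-N_h/9}\le e^{-2\sqrt n}Z. \tag{14}$$

Series $i$ has been available and incomplete since $e_i$, so no lower series has made a step since then. For $0<t\le q^i$, all factors $1-t/s_l$ with $e_i\le l\le k$ therefore lie in $[0,1]$. They include the whole of series $i+1$. By (8),

$$\|\Pi(0,q^i]z_{k+1}\|\le\|z_{e_i}^+\|,\qquad\|B\Pi(0,q^i]z_k\|\le3q^iZ/N_{i+1}.$$

Also $\|Bz_k^-\|\le R/\varepsilon$. Together with (14) and (12), these inequalities bound $\|Bz_k\|$. Since $|1-t/s_k|\le t/q^i$ for $t>q^i$, we obtain

$$\|z_{k+1}^+\|\le\|z_{e_i}^+\|+\rho_i,\qquad\rho_i=C\varepsilon^{-2}q^{-3i/8}(R+n^{-3/4}Z). \tag{15}$$

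We claim that after a step $k<K$ of series $i$, the norm $\|z_{k+1}^+\|$ is at most $\|z_{k_n}\|+\sum_{h\le i}\rho_h$ plus the increments in (13) from all top steps so far. This follows by induction on $k$. In (15), either $e_i=k_n$ or step $e_i-1$ belongs to a series below $i$. In (13), the preceding step of the cycle, if there is one, belongs to a series not above $i$.

By (6), the sum of $1/s_k$ over the top steps is at most $2\sum_{i\ge1}T_i\le n$. Hence

$$Z\le R+C\varepsilon^{-3}(R+n^{-3/4}Z)+2n\varepsilon^{-2}R+n^{-1/2}Z.$$

For large $n$ this gives $Z\le n^2R$. The second assertion now follows from (14). The lemma is proved.

In terms of the residuals, the first assertion reads

$$\|x_k\|\le n^2R'_k,\qquad R'_k=\varphi_k(\xi)\|x_{k_n}\|+\|E_\xi x_k\|. \tag{16}$$

**5.** We next relate the observed numbers $\Gamma_k$ to the $M_r$. From now on the constants $c,C>0$ may depend on the problem. For $L>m$ put

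$$g(L)=\ln\frac{\sqrt L+\sqrt m}{\sqrt L-\sqrt m},\qquad d\eta_L=\frac{\sqrt{mL}\,d\lambda}{\pi\lambda\sqrt{(\lambda-m)(L-\lambda)}}\quad(m<\lambda<L),$$

$$Q(\lambda)=\sup_{r\ge0}\ln\frac{\lambda^r}{M_r},\qquad\sigma_k=\sum_{l<k}g(\Gamma_l).$$

We have $m\le\xi\le\mu_0\le\Gamma_k$ and $m<\mu_0$. Rule (b) gives

$$1\le\frac{\varepsilon\xi\ell_k}{\max(\varepsilon\xi,\Gamma_k-\xi)}\le q^2,\qquad c\,\ell_k^{-1/2}\le g(\Gamma_k)\le C(\varepsilon\ell_k)^{-1/2}. \tag{17}$$

A finished cycle therefore adds at least $cn$ to $\sigma_k$, and

$$1+\sigma_k\ge cn^2\quad\text{for }k\ge k_n. \tag{18}$$

If some cycle is infinite, then $\sigma_k$ is bounded by (6), and so $\Gamma_k\to\infty$.

The function $Q$ is nondecreasing and convex in $\ln\lambda$, and $\nu_0[\lambda,\infty)\le e^{-2Q(\lambda)}$. Since $M_r$ is logarithmically convex, $Q(\lambda)+\ln M_0=\sum_{r\ge1}\ln^+(\lambda M_{r-1}/M_r)$. Hence

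$$\int_m^\infty(Q+\ln M_0)\lambda^{-3/2}\,d\lambda=4\sum_{r\ge1}(M_{r-1}/M_r)^{1/2}. \tag{19}$$

The terms on the right do not increase. By Carleman's inequality $\sum(a_1\cdots a_r)^{1/r}\le e\sum a_r$, this series diverges exactly when (3) holds.

The probability measure $\eta_L$ is the harmonic measure at $0$ for the complement of $[m,L]$. The number $g(L)$ is the value at $0$ of the Green function $G_L$ of that domain with pole at infinity $(^{14})$. If $\deg p\le k$ and $m<L'\le L$, then $\ln|p|-kG_L$ is subharmonic there and $G_{L'}-G_L$ is harmonic. Thus

$$\ln|p(0)|\le\int\ln|p|\,d\eta_L+kg(L), \tag{20}$$

$$\int G(\lambda/L')\,d\eta_L\le\int G\Big(\frac{\lambda-m}{L'-m}\Big)d\eta_L=g(L')-g(L). \tag{21}$$

Inequality (20) persists for $L=\infty$, with $g(\infty)=0$. We also note that $d\eta_L\ge\pi^{-1}\sqrt m\,\lambda^{-3/2}d\lambda$ on $(m,L)$, and that $\int\lambda^{2/5}d\eta_L$ is bounded in $L$.

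**Lemma 4.** *Suppose that $\Gamma_k\to\infty$, and put $L_k=\Gamma_k-\mu_0$. For each $\delta\in(0,1)$,*

$$(1-\delta)\int Q\,d\eta_{L_k}+kg(L_k)\le(1+o(1))\sigma_k+O(1).$$

*Proof.* Call $j$ a *record* if $\theta_j=\Gamma_j$. Fix a record $j_0\ge1$ with $L_{j_0}\ge2\mu_0$, and redefine $L_l=L_{j_0}$ for $l<j_0$. Put $V_j(\lambda)=\sum_{l<j}G(\lambda/L_l)$. Below, $n$ is the cycle of step $j$.

We first bound the residual from below. The function $\prod(1-\lambda/\beta_l)_+^2$ is convex. Apply Jensen's inequality on each stretch of steps where $m_l$ is constant; on such a stretch $m_l$ is the Rayleigh quotient of its first residual. This gives $\|x_j\|\ge\|x_0\|\prod_{l<j}(1-m_l/\beta_l)$. Here $m_l\le\xi$, and $(\varepsilon\ell_l)^{-1/2}\le Cg(\Gamma_l)$ because $\Gamma_l\to\infty$. By (11) and (18),

$$-\ln\|x_j\|\le C(1+\sigma_j). \tag{22}$$

Next we bound $P_j$ from above. Let $\lambda\ge2\mu_0$. In each cycle $t=(\lambda-\xi)/(\varepsilon\xi)\ge1$ and $|1-\lambda/\beta_l|\le|1-t/s_l|$. For $l\ge j_0$ we have $t/\ell_l\le\lambda/L_l$, and for the finitely many earlier steps $G(t/\ell_l)\le G(\lambda/L_l)+C$. Before step $j$ all $\ell_l$ are at most $\ell=CL_{j-1}\ln n$, and each cycle has used at most $C\ln n\ln\ell$ series. Summing (9), we get

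$$\ln|P_j(\lambda)|\le V_j(\lambda)+Cn^2L_{j-1}^{1/3}. \tag{23}$$

At a record $j\ge j_0$ there is a unit vector $v=p(A)x_j/\|x_j\|$ with $\deg p\le1$ and $(Av,v)=\Gamma_j$. The threshold in rule (a) ensures that $|p(\lambda)|\le1+n^2|\lambda-\mu_j|/\xi\le Cn^2\lambda$ for $\lambda>L_j$. Hence

$$\mu_0\|x_j\|^2=((A-L_j)v,v)\|x_j\|^2\le Cn^4\int_{\lambda>L_j}\lambda^3P_j^2\,d\nu_0.$$

On the other hand, $\int e^{2(1-\delta)Q}d\nu_0<\infty$, because $\nu_0\{e^{-2Q}\le h\}\le h$ for all $h>0$. Combining these facts with (18), (22) and (23), we find a point $\lambda_j>L_j$ such that

$$(1-\delta)Q(\lambda_j)\le V_j(\lambda_j)+\tfrac32\ln\lambda_j+C(1+\sigma_j)L_{j-1}^{1/3}. \tag{24}$$

We now interpolate between these points. Given $\lambda\ge m$, let $j=j(\lambda)$ be the first record from $j_0$ on with $\lambda_j\ge\lambda$. If $j>j_0$, the preceding record $j'$ satisfies
$$L_{j-1}=L_{j'}<\lambda_{j'}<\lambda\le\lambda_j.$$
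Inequality (24) remains true with $\lambda_{j'}$ in place of $\lambda_j$, since $V_{j'}\le V_j$. On $[L_{j-1},\infty)$ the function $V_j$ is concave in $\ln\lambda$, while $Q$ is convex. So (24) holds at $\lambda$ as well. If $j=j_0$, then $Q(\lambda)\le Q(\lambda_{j_0})<\infty$.

For $k\ge j_0$ and $\lambda\le L_k$ we have $j(\lambda)\le k$. Therefore

$$(1-\delta)Q(\lambda)\le V_k(\lambda)+C(1+\sigma_{j(\lambda)})\lambda^{1/3},\qquad m\le\lambda\le L_k.$$

Integrate this against $\eta_{L_k}$. By (21), the first term contributes at most
$$\sum_{l<k}g(L_l)-kg(L_k)=(1+o(1))\sigma_k+O(1)-kg(L_k).$$
For any fixed $\Lambda$, splitting the integral at $\Lambda$ bounds the second term by $C_\Lambda+C(1+\sigma_k)\Lambda^{-1/15}$. That term is therefore $o(\sigma_k)+O(1)$. The lemma is proved.

**6.** We prove Theorem 1 by showing that both (3) and convergence are equivalent to the finiteness of all cycles.

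*Suppose that some cycle is infinite.* Then $\sigma_k$ is bounded and $\Gamma_k\to\infty$. By Lemma 4 the integral (19) converges, so (3) fails.

For the number $\xi$ of this cycle we have $E_\xi x_0\ne0$, and all $\beta_l$ exceed $\xi$. By (6) and (11), $\inf_kP_k(\xi)>0$. Hence $\|y_k-y^*\|\ge\xi^{-1}P_k(\xi)\|E_\xi x_0\|$ does not tend to zero.

*Suppose from now on that all cycles are finite.* By (8), for large $n$,

$$\sum_{\text{series }0\text{ of cycle }n}1/\beta_l\ge cn. \tag{25}$$

From (16), $\|x_k\|\le2n^2\varphi_k(m)\|x_{k_n}\|$. Multiplying over the cycles, we obtain, for $k$ in cycle $n$,

$$\ln\|x_k\|\le\sum_{l<k}\ln(1-m/\beta_l)+O(n\ln n). \tag{26}$$

By (25) the right side tends to $-\infty$. So $x_k\to0$ and $y_k\to y^*$.

To obtain (3), put $\bar\beta_k=\max_{l<k}\beta_l$. For $\lambda\ge2\bar\beta_k$ we have $|P_k(\lambda)|\ge(\lambda/2\bar\beta_k)^k$, whence

$$M_k\le(2\bar\beta_k)^k(\|x_0\|+\|x_k\|). \tag{27}$$

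By (17), $\bar\beta_k\le9\Gamma_k$. By (18), $\sum\Gamma_k^{-1/2}=\infty$. Thus (3) holds.

*It remains to show that $m_k\to m$.* Suppose that $m_*=\lim m_k>m$. Fix $m<m'<m''<m_*$ and put $v_k=E_{m''}x_k$.

Let $k_n\le k\le k_{n+1}$ and $a=\xi(1+\varepsilon)$. All roots of $P_k$ are at least $a$, because $a$ does not increase from cycle to cycle. By (25), $P_k(m'')/P_k(m')\le e^{-cn^2}$. Since $E_{m'}x_0\ne0$, for large $n$

$$\|(E_a-E_{m''})x_k\|\le e^{-n}\|v_k\|. \tag{28}$$

With $h_n=\|x_{k_n}\|/\|v_{k_n}\|$, it follows that

$$R'_k\le\big(2+h_n\varphi_k(\xi)/\varphi_k(m'')\big)\|v_k\|.$$

At $k=k_{n+1}$, relations (16) and (25) give $h_{n+1}\le n^2(2+e^{-cn}h_n)$. Hence $h_n=O(n^2)$, and $R'_k\le Cn^2\|v_k\|$ throughout the cycle.

Let $c_k\le m''$ and $D_k$ be the mean and variance of the normalized spectral measure of $v_k$. A step multiplies this measure by $(1-\lambda/\beta_k)^2\le1$. On $[m,m'']$ the derivative of this factor is at most $-2(1-m''/m_*)/\beta_k$. Taking its covariance with $\lambda$ gives $c_k-c_{k+1}\ge cD_k/\beta_k$. By (25), some step $k$ of series $0$ has $D_k\le C/n$.

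At that step, (28) and the second assertion of Lemma 3 show that the component of $(A-c_k)x_k$ with $\lambda\le\xi(1+\varepsilon\ell_k)$ has norm at most $Cn^{-1/2}\|v_k\|$. Then (12) yields

$$|\mu_k-c_k|\le\|(A-c_k)x_k\|/\|x_k\|\le Cn^{-1/2}\ln n.$$

Thus $\mu_k\le m''+o(1)$, contrary to $\mu_k\ge m_*$. Theorem 1 is proved.

**7.** The rate of convergence is expressed by the numbers

$$\Phi_k=\inf_{L>m}\Big\{kg(L)+\int Q\,d\eta_L\Big\}.$$

They are finite and nondecreasing, and they depend only on $m$ and the $M_r$. Under (3) they tend to infinity, by (19).

**Theorem 2.** *If (3) holds, the process (2), (4), (5) satisfies*

$$m\|y_k-y^*\|\le\|x_k\|\le\exp\{-(1-o(1))\Phi_k\}.$$

*Proof.* Keep in (26) only the steps of series $0$, and apply (10) with $\lambda=m$. By (7), the integral belonging to step $l$ equals

$$-2\ln\frac{\sqrt a+\sqrt d}{\sqrt{a-m}+\sqrt{d-m}},\qquad a=\xi(1+\varepsilon),\quad d=a+\varepsilon\xi\ell_l.$$

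Here $a\to m$ by Theorem 1, and $d/\Gamma_l\to1$ by (17). So the integral is $-(1+o(1))g(\Gamma_l)$.

By (6) and (17), the other series of cycle $n$ contribute only $O(n^{3/4}\ln^2n)$ to $\sigma_k$. In view of (18), all accumulated errors are $o(\sigma_k)$. Therefore $\ln\|x_k\|\le-(1-o(1))\sigma_k$.

If $\Gamma_k\to\infty$, Lemma 4 gives $\Phi_k\le(1+o(1))\sigma_k$, since $\delta$ is arbitrary.

If $\Gamma_k\to\Gamma<\infty$, then $\sigma_k\sim kg(\Gamma)$. For $m<L<\Gamma$ we have $\nu_0[L,\infty)>0$. So $Q$ is bounded on $[m,L]$, and $\Phi_k\le kg(L)+O(1)$. Letting $L\uparrow\Gamma$ gives the same conclusion. The theorem is proved.

Here are three special cases.

- If $A\le M$, then $Q=\infty$ beyond $M$.
- If $x_0\in D(e^{RA})$, then $M_r\le C(r/eR)^r$ and $Q\ge R\lambda-C$.
- If $x_0\in D(e^{R\sqrt A})$, then $M_r\le C(2r/eR)^{2r}$ and $Q\ge R\sqrt\lambda-C$.

Now use $g(L)\ge2\sqrt{m/L}$, $\int\lambda\,d\eta_L=\sqrt{mL}$ and $\int\sqrt\lambda\,d\eta_L\ge\pi^{-1}\sqrt m\ln(L/m)$. We find that $\|x_k\|$ is at most, respectively,

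$$\Big(\frac{\sqrt M-\sqrt m}{\sqrt M+\sqrt m}+o(1)\Big)^k,\qquad \exp\{-(2-o(1))\sqrt{2Rmk}\},\qquad k^{-2R\sqrt m/\pi+o(1)}.$$

The process is the same in all three cases, and it is told none of $m$, $M$, $R$.

**8.** Neither condition (3) nor the exponent $\Phi_k$ can be improved by allowing general Krylov methods. The argument is Szegő's classical use of Jensen's inequality.

**Theorem 3.** *There exist a self-adjoint operator $\tilde A\ge m$ and a vector $\tilde x$, with $\|\tilde A^r\tilde x\|\le M_r$ for all $r$, such that the following holds uniformly over polynomials $p$ with $p(0)=1$. If (3) holds and $\deg p\le k$, then*

$$\|p(\tilde A)\tilde x\|\ge\exp\{-(1+o(1))\Phi_k\}.$$

*If (3) fails, then $\|p(\tilde A)\tilde x\|\ge c>0$, whatever the degree of $p$.*

*Proof.* Let $\tilde A$ be multiplication by $\lambda$ in $L^2(\eta)$, where $\eta$ is a measure on $[m,\infty)$ of mass at most $1$. Take $\tilde x=e^{-Q}$. The bounds on $\|\tilde A^r\tilde x\|$ follow from $\lambda^re^{-Q}\le M_r$. By Jensen's inequality and (20),

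$$\tfrac12\ln\int p^2e^{-2Q}\,d\eta_L\ge-kg(L)-\int Q\,d\eta_L. \tag{29}$$

If (3) fails, choose $\eta=\eta_\infty$ and use (19).

If (3) holds, then for each integer $j>\max(0,\Phi_0)$ take the largest $k$ with $\Phi_k<j$. Choose $L(j)$ for which the right side of (29), with that $k$, exceeds $-j$. Put $\eta=\sum(2j^2)^{-1}\eta_{L(j)}$. For a given large $k$, the term $j=\lfloor\Phi_k\rfloor+1$ gives $\|p(\tilde A)\tilde x\|\ge e^{-j}/(2j)$. The theorem is proved.

The two estimates also meet on ordinary differential equations. Take

$$-y''+y=(R^2+t^2)^{-1}\quad\text{in }L^2(\mathbb R),\qquad y_0=0.$$

Here $m=1$ and $d\nu_0=Ce^{-2R\sqrt{\lambda-1}}(\lambda-1)^{-1/2}d\lambda$. Thus $M_r^{1/r}\asymp r^2$, and the datum is not quasi-analytic. Item 7, applied with every $R'<R$, gives $\|x_k\|\le k^{-2R/\pi+o(1)}$. The argument for (29), with $d\nu_0/d\eta_L$ in place of $e^{-2Q}$ and $L=k^2$, shows that every Krylov residual is at least $ck^{-2R/\pi}$.

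Recurring long steps are indispensable in this example. If the $\beta_k$ were positive and nondecreasing and $x_k\to0$, then (27) would force $\sum1/\beta_k<\infty$. The polynomials $P_k$ would then tend to a nonzero entire function, contradicting $x_k\to0$.

Finally, we explain why optimality is stated for classes of problems. Let $A=\operatorname{diag}(2^j)$ and $x_0=(2^{-j^2/2})_{j\ge1}$. The polynomial $\prod_{j\le k}(1-\lambda/2^j)$ gives a residual $O(2^{-k/2})$, so residual minimization over the Krylov space converges. However, Lagrange interpolation at the points $2^j$ gives, for every polynomial $p$,

$$|p(0)|\le C\sum_j2^{-j(j-1)/2}|p(2^j)|\le C\|Ap(A)x_0\|.$$

If a single $\beta_l$ in (2) is not an eigenvalue, then $|1-\lambda/\beta_l|\ge c\lambda$ on the spectrum, and $\|x_k\|$ stays bounded away from zero. On this problem, which violates (3), a one-step process can drive the residual to zero only if every $\beta_l$ is exactly an eigenvalue.
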